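# Low-SNR Limits of Signal Recovery in the Spiked Mixture Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many signals of a spiked mixture model (SMM) can be recovered from a given number of observations when the noise variance $\sigma^2$ is large and unknown. For generic signals, the squared error from $N$ observations scales as $\sigma^{4m}/N$. We find the integer $m$ for every dimension $d\ge2$ and every number of spikes, and do the same for the spike directions and the noise variance. Apart from a short list of exceptions, counting parameters gives the right answer when $d\le(2m-1)(2m-2)$. In higher dimensions a different obstruction takes over, and the directions can be far easier to recover than the spikes. The proof rests on a complete analogue of the Alexander–Hirschowitz interpolation theorem for even polynomials. We also show that recovery through an unconstrained Gaussian mixture model (GMM) can lose a power of $\sigma$: for two or more linearly independent spikes, the error is of order $\sigma^{8}/N$ with the SMM and $\sigma^{12}/N$ with the GMM.

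## I. Introduction

In imaging and communication systems that produce weak measurements, the usual remedy for noise is to collect more data. When each measurement comes from one of several unlabeled sources, the amount needed depends on the number of sources. Knowing this dependence tells an experimenter how many signals it is reasonable to fit.

Delacour et al. [1] proposed the spiked mixture model (SMM) for such data. Each observation is one of $K$ unknown vectors, called spikes, multiplied by a Gaussian factor and corrupted by white noise. They derived an expectation-maximization (EM) algorithm for this model. In their experiments at low signal-to-noise ratio (SNR), it was more accurate than fitting a Gaussian mixture model (GMM) and extracting the leading eigenvectors. This suggests a question that, to our knowledge, has not been studied. How many spikes can be recovered from $N$ observations in strong noise of unknown level, and how much is lost by passing through a GMM?

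At low SNR, estimation in a Gaussian mixture is governed by the first moments that determine the parameters. For known noise level, this principle appears in likelihood expansions [2], in sample complexity bounds for orbit recovery [3], [4], and in the description of the Fisher information by Fan et al. [5]. It leaves a separate algebraic problem for each model, namely to find out how many moments are needed. For location mixtures with an unknown common covariance, moments of order at most three were analyzed in [6].

For the SMM, the algebraic problem is Hermite interpolation by even polynomials, or equivalently on the weighted projective space $\mathbb P(1,\dots,1,2)$. Alexander and Hirschowitz [7], [8] solved the corresponding problem for ordinary polynomials. Their asymptotic theorem [9] applies to ours when $d$ is fixed and the degree is sufficiently large. The case $d=2$ belongs to the theory of rational scrolls [10], and Roshan-Zamir [11] studies weighted projective planes more generally. Blomenhofer and Casarotti [12] show that counting parameters is nearly correct in every irreducible representation, which covers moments of one fixed order. Here several orders must be combined, and the count turns out to fail over wide ranges of $K$.

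Section II solves the interpolation problem in all dimensions and degrees and answers the first half of the question. Let $n_m$ be the dimension of the space of even polynomials of degree at most $2m$ in $d$ variables. With three exceptions, the largest number of generic spikes recoverable whenever $N\gg\sigma^{4m}$ is

$$
\Big\lfloor \frac{n_m-1}{d+1}\Big\rfloor\quad\text{if } d\le(2m-1)(2m-2),\qquad n_{m-1}\quad\text{otherwise.}
$$

Recovery is global below this number and local at it.

Section III addresses the second half. General Gaussian mixtures are known to need sixth moments [13], [14]. We show that GMM-based recovery pays this price even on spiked data for which fourth moments suffice, and that the gap between the two exponents is unbounded as $K$ grows. Section IV applies the results to the settings of [1] and to the speed of EM. The longer proofs are in the appendices.

## II. Sample complexity of the spiked mixture model

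We observe $N$ independent copies of

$$
y=\alpha x_k+\varepsilon\ \text{ with probability }\pi_k,\qquad \alpha\sim\mathcal N(0,1),\quad \varepsilon\sim\mathcal N(0,\sigma^2I), \tag{1}
$$

where the label, $\alpha$ and $\varepsilon$ are independent. The spikes $X=(x_1,\dots,x_K)$ in $\mathbb R^d$, the positive weights $\pi$ and the variance $\sigma^2$ are unknown. Throughout, $d\ge2$, and $(\pi,X)$ is fixed while $\sigma\to\infty$. Implied constants may depend on $(\pi,X)$, but not on $\sigma$ or $N$. A property is *generic* if it holds outside the zero set of a nonzero polynomial.

Let $\mathcal I$ be the Fisher information of one observation. The Cramér–Rao bound for a smooth function $g$ of the parameters is

$$
\operatorname{CRB}(g)=N^{-1}\operatorname{tr}(Dg\,\mathcal I^{-1}Dg^{\mathrm T}).
$$

It is also the asymptotic variance of $g$ at the consistent root of the likelihood equations. We consider three choices of $g$: the spikes, their directions $u_k=x_k/\|x_k\|$, and the noise variance.

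Write the noise variance of a competing parameter as $\sigma^2+\tau$, so that its covariance matrices are $\sigma^2I+S_k$ with $S_k=x_kx_k^{\mathrm T}+\tau I$. The moments of $y$ up to order $2m$ carry the same information as the polynomials

$$
\mu_j(t)=\sum_{k=1}^K\pi_k\,(t^{\mathrm T}S_kt)^j,\qquad 0\le j\le m. \tag{2}
$$

For a perturbation $v=(\dot\pi,\dot X,\dot\tau)$ at $\tau=0$, with $\sum_k\dot\pi_k=0$, let $D_jv$ be the derivative of $\mu_j$. Put

$$
\mathcal Z_m=\{v: D_jv=0\text{ for all }j\le m\}.
$$

Appendix A proves the following version of the principle in [5].

**Lemma II.1.** *Suppose that $\mathcal Z_j=\{0\}$ for some $j$, and that $Dg$ is nonzero and independent of $\sigma$. If $m$ is the least integer such that $Dg$ vanishes on $\mathcal Z_m$, then $\operatorname{CRB}(g)\asymp\sigma^{4m}/N$. The same holds in the larger model where the symmetric matrices $S_k$ are perturbed freely.*

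To compute $\mathcal Z_m$ we pass to the dual space. Let $H_j$ be the space of forms of degree $2j$ in $d$ variables, and set

$$
V_m=\bigoplus_{j=0}^mH_j,\qquad h_j=\dim H_j=\binom{d+2j-1}{2j},\qquad n_m=\sum_{j=0}^mh_j .
$$

For $f=\sum_jf_j\in V_m$, define

$$
\mathcal Bf(x)=\sum_{j\ge1}\frac{\nabla^2f_j(x)}{2j-1},\qquad B(f)=\sum_k\pi_k\,\mathcal Bf(x_k).
$$

Euler's identity and the chain rule give, for any matrix $A$,

$$
\mathcal Bf(x)\,x=\nabla f(x),\qquad \mathcal B(f\circ A)(x)=A^{\mathrm T}\mathcal Bf(Ax)A. \tag{3}
$$

Pair forms of degree $2j$ by $\langle f_j,(x^{\mathrm T}t)^{2j}\rangle=f_j(x)$. Differentiating (2) shows that $v\in\mathcal Z_m$ exactly when

$$
\sum_k\big[\dot\pi_kf(x_k)+\pi_k\,\dot x_k^{\mathrm T}\nabla f(x_k)\big]+\frac{\dot\tau}{2}\operatorname{tr}B(f)=0\qquad\forall f\in V_m. \tag{4}
$$

The choice $f=1$ recovers the constraint on $\dot\pi$.

Call $f$ *singular* at $x$ if $f(x)=0$ and $\nabla f(x)=0$. Let $W_m(X)$ consist of the $f\in V_m$ that are singular at every $x_k$, and let $w_m(K)$ be its dimension for generic $X$. For $K\ge1$, the space $W_1(X)$ consists of the quadratic forms whose kernel contains the spikes. Thus $w_1(K)=\binom{d-K+1}{2}$ for $1\le K<d$, and $w_1(K)=0$ for $K\ge d$. All other degrees are settled in Appendix B.

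**Theorem II.2.** *For $d\ge2$ and $m\ge2$,*

$$
w_m(K)=\max\{0,\ n_m-(d+1)K,\ h_m-dK\}, \tag{5}
$$

*with exactly seven exceptions:*

- *$w_2(K)=1$ for $(d,K)=(2,3),(3,6),(4,10),(5,15)$;*
- *$w_2(K)=3$ for $(d,K)=(3,5),(4,9),(5,14)$.*

The last term of (5) has a simple origin. At $\tau=0$, the form $\mu_m$ depends only on the vectors $\pi_k^{1/(2m)}x_k$. However many coefficients it has, the $K$ weights must be found from the lower moments.

We now solve (4) for generic $(\pi,X)$. A quantity is called *determined* if its differential vanishes on $\mathcal Z_m$.

*a) The noise variance.* If $w_m(K)\ge1$, Lemma C.2 provides $f\in W_m(X)$ with $\operatorname{tr}B(f)\ne0$, and (4) forces $\dot\tau=0$. If $w_m(K)=0$, the values and gradients at the spikes span the dual of $V_m$, so (4) has a solution with $\dot\tau=1$. The variance is therefore determined exactly when $w_m(K)\ge1$.

*b) The directions.* Call $v$ radial if $\dot x_k\in\mathbb Rx_k$ for all $k$. Suppose first that $w_m(K)=0$ and that, generically, all solutions are radial. By a), $\operatorname{tr}B$ lies in the span $\mathcal R$ of the functionals $f(x_k)$ and $x_k^{\mathrm T}\nabla f(x_k)$. Apply this at $A^{-1}X$ and use (3). We find $\operatorname{tr}(\Gamma B)\in\mathcal R$ for $\Gamma=AA^{\mathrm T}$ with generic $A$ and $\pi$. By linearity this holds for every symmetric $\Gamma$ and every $\pi$. Taking $\pi=(1,0,\dots,0)$ and $\Gamma=x_1\xi^{\mathrm T}+\xi x_1^{\mathrm T}$ shows that $\xi^{\mathrm T}\nabla f(x_1)$ belongs to $\mathcal R$ for every $\xi$. This is a nonradial solution, a contradiction.

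Now let $w_m(K)\ge1$. The solutions of (4) are then the linear relations among the $(d+1)K$ conditions defining $W_m(X)$.

- If $w_m(K)=n_m-(d+1)K$, there are no relations. This includes $m=K=1$.
- If $w_m(K)=h_m-dK$, the gradient conditions are independent on $H_m$. Restricting (4) to $H_m$ gives $\pi_k\dot x_k=-\dot\pi_kx_k/(2m)$, so every solution is radial.
- In the seven exceptions there are relations, and $K\le h_1$. A radial relation, with $\dot x_k=c_kx_k$, reads $\sum_k(\dot\pi_k+2j\pi_kc_k)f_j(x_k)=0$. The evaluations are independent on both $H_1$ and $H_2$, so it is trivial. Hence there is a nonradial solution.
- If $m=1$ and $K\ge2$, a nonradial solution is given by $\pi_1\dot x_1=x_2$ and $\pi_2\dot x_2=-x_1$.

*c) The spikes.* If $w_m(K)=0$, they are not determined, by b). If $w_m(K)\ge1$, then $K<n_m$, the evaluations $f(x_k)$ are independent, and every nonzero solution has $\dot X\ne0$. So the spikes are determined exactly when $w_m(K)=n_m-(d+1)K\ge1$, and then $\mathcal Z_m=\{0\}$.

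Put $d_m=(2m-1)(2m-2)$. Lemma B.1 shows that $h_m\le dh_{m-1}$ for $d\le d_m$, so the last term of (5) can then be dropped. It also shows that $h_m>dn_{m-1}$ for $d>d_m$. Combining these facts with a)–c) and Lemma II.1 proves the main result.

**Theorem II.3.** *Let $K_1^{\rm sig}=K_1^{\rm dir}=1$ and $K_1^{\rm var}=d-1$. For $m\ge2$, let*

$$
\begin{cases}
K_m^{\rm sig}=K_m^{\rm dir}=K_m^{\rm var}=\big\lfloor\frac{n_m-1}{d+1}\big\rfloor, & d\le d_m,\\[4pt]
K_m^{\rm sig}=n_{m-1},\quad K_m^{\rm dir}=K_m^{\rm var}=\big\lfloor\frac{h_m-1}{d}\big\rfloor, & d>d_m,
\end{cases} \tag{6}
$$

*except that $K_2^{\rm sig}=K_2^{\rm dir}=2,4,8,13$ and $K_2^{\rm var}=3,6,10,15$ for $d=2,3,4,5$. For generic $(\pi,X)$, the Cramér–Rao bounds for the spikes, the directions and the noise variance are each of order $\sigma^{4m}/N$. Here $m$ is the least integer with $K\le K_m^{\rm sig}$, $K\le K_m^{\rm dir}$ and $K\le K_m^{\rm var}$, respectively.*

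Write $m_{\rm sig}$ for the first of these integers. It also governs recovery at finite $N$. Let $\operatorname{dist}$ be the Euclidean distance between pairs $(\pi,X)$, minimized over relabelings and sign changes of the spikes.

**Theorem II.4.** *Let $(\pi,X)$ be generic, and let $\mathcal U$ be a sufficiently small neighborhood of $(\pi,X,\tau=0)$. For large $\sigma$ and all $N\ge1$, the minimax value of $\mathbb E\operatorname{dist}^2$ over $\mathcal U$ is of order $\min\{1,\sigma^{4m_{\rm sig}}/N\}$. Moreover, if $K<K_m^{\rm sig}$, then the risk $O(\sigma^{4m}/N)$ is attained by an estimator that knows only $K$ and an upper bound on the norms of the spikes.*

The proof is in Appendix D, which also shows that the strict inequality cannot be dropped in general.

## III. Comparison with GMM-based recovery

The competing method in [1] fits unconstrained covariance matrices $\Sigma_k$. From the leading eigenvalue $\lambda_k$ and unit eigenvector $e_k$ of each, it computes

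$$
\hat\sigma^2=\frac{\sum_k(\operatorname{tr}\Sigma_k-\lambda_k)}{K(d-1)},\qquad \hat x_k=\sqrt{\lambda_k-\hat\sigma^2}\;e_k. \tag{7}
$$

By the *error* of either method we mean its asymptotic variance when the data follow (1) and the fit is the consistent root of the likelihood equations. For the GMM, this is the Cramér–Rao bound of (7) in the larger model. We fix the means at zero. Estimating them would not change the error, because their scores are odd in $y$ and all other scores are even.

With $P_k=I-u_ku_k^{\mathrm T}$, the differential of (7) is

$$
\dot\tau=\frac{\sum_k\operatorname{tr}(P_k\dot S_k)}{K(d-1)},\qquad 
\|x_k\|\,\dot x_k=P_k\dot S_ku_k+\tfrac12(u_k^{\mathrm T}\dot S_ku_k-\dot\tau)u_k. \tag{8}
$$

It does not depend on $\sigma$, so Lemma II.1 applies. We denote the kernels in the larger model by $\mathcal Z_m^{\rm G}$, and write $\ell_k=x_k^{\mathrm T}t$ and $\dot q_k=t^{\mathrm T}\dot S_kt$.

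### A. Linearly independent spikes

**Theorem III.1.** *Let $K\ge2$ and let the spikes be linearly independent. The error of the spikes is of order $\sigma^8/N$ for the SMM and $\sigma^{12}/N$ for the GMM. If also $K<d$ and the numbers $\pi_k\|x_k\|^2$ are not all equal, the error of the noise variance is of order $\sigma^4/N$ for the SMM and $\sigma^{12}/N$ for the GMM.*

*Proof.* Complete $\ell_1,\dots,\ell_K$ to a coordinate system. In the SMM,

$$
D_2v=\sum_k\ell_k^3(\dot\pi_k\ell_k+4\pi_k\dot\ell_k)+2\dot\tau\|t\|^2\sum_k\pi_k\ell_k^2 .
$$

Let $v\in\mathcal Z_2$. The coefficient of $\ell_1^2\ell_2^2$ is a positive multiple of $\dot\tau$, so $\dot\tau=0$. The remaining summands share no monomials, so $\dot\ell_k=-\dot\pi_k\ell_k/(4\pi_k)$. Then $0=D_1v=\frac12\sum_k\dot\pi_k\ell_k^2$, and $v=0$. On the other hand, $\mathcal Z_1$ contains the vector with $\pi_1\dot x_1=x_2$ and $\pi_2\dot x_2=-x_1$. If $K<d$, evaluating $D_1v$ at a nonzero $t$ orthogonal to the spikes shows that $\dot\tau=0$ on $\mathcal Z_1$. This proves both SMM rates.

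In the GMM, $D_3v=\sum_k\ell_k^4(\dot\pi_k\ell_k^2+3\pi_k\dot q_k)$. If this vanishes, each summand does, and then $D_2v=\frac13\sum_k\dot\pi_k\ell_k^4$. Thus $\mathcal Z_3^{\rm G}=\{0\}$. Direct substitution shows that $\mathcal Z_2^{\rm G}$ contains the vector whose nonzero entries are

$$
\dot\pi_1=-\dot\pi_2=1,\qquad \pi_1\dot S_1=\pi_2\dot S_2=\tfrac12(x_2x_2^{\mathrm T}-x_1x_1^{\mathrm T}). \tag{9}
$$

If $x_1^{\mathrm T}x_2\ne0$, then $P_1\dot S_1u_1\ne0$. Otherwise $u_1^{\mathrm T}\dot S_1u_1<0<u_2^{\mathrm T}\dot S_2u_2$, and these numbers cannot both equal $\dot\tau$. In either case (8) gives $\dot X\ne0$. It also gives

$$
\dot\tau=\frac{1-(u_1^{\mathrm T}u_2)^2}{2K(d-1)}\cdot\frac{\pi_2\|x_2\|^2-\pi_1\|x_1\|^2}{\pi_1\pi_2},
$$

which is nonzero after relabeling, under the last hypothesis. ∎

### B. Arbitrarily many spikes

**Theorem III.2.** *For $K\ge2$ and generic $(\pi,X)$, the GMM error of the spikes is of order $\sigma^{4m_{\rm G}}/N$, where the integer $m_{\rm G}$ satisfies*

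$$
m_{\rm G}\ge\max\{3,m_{\rm sig}\},\qquad n_{m_{\rm G}}\ge Kn_1 .
$$

*In particular, $m_{\rm G}>m_{\rm sig}$ for $2\le K\le K_2^{\rm sig}$, and $m_{\rm G}-m_{\rm sig}\to\infty$ as $K\to\infty$ with $d$ fixed.*

The proof is in Appendix E.

## IV. Applications

### A. Numbers of recoverable spikes

Table I evaluates Theorem II.3. In high dimension, $N\gg\sigma^8$ observations suffice for about $d^2/2$ spikes, while the Cramér–Rao bound for the directions remains small up to about $d^3/24$ spikes.

**Table I.** Values from Theorem II.3.

| $d$ | $K_2^{\rm sig}$ | $K_2^{\rm dir}$ | $K_2^{\rm var}$ | $K_3^{\rm sig}$ |
|---|---|---|---|---|
| 2 | 2 | 2 | 3 | 5 |
| 3 | 4 | 4 | 6 | 12 |
| 5 | 13 | 13 | 15 | 49 |
| 20 | 211 | 442 | 442 | 8865 |
| 81 | 3322 | 23820 | 23820 | 1932823 |

The simulations and imaging studies of [1] use $(d,K)=(5,3)$, $(81,10)$ and $(843,12)$. For data that follow (1) with generic spikes, Theorem III.1 applies to all three, and the GMM error exceeds the SMM error by a factor of order $\sigma^4$. The planar example of [1], with $(d,K)=(2,3)$, is different. There the SMM error is already of order $\sigma^{12}/N$, and our bounds do not separate the methods.

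### B. Local convergence of EM

At the true parameter, the Jacobian of the population EM map is $I-\mathcal I_c^{-1}\mathcal I$, where $\mathcal I_c$ is the information with observed labels [15]. Its spectral radius is $1-\gamma$, where $\gamma=\min_{v\ne0}\mathcal I(v)/\mathcal I_c(v)$ is a ratio of quadratic forms. Here

$$
\mathcal I_c(v)=\sum_k\frac{\dot\pi_k^2}{\pi_k}+\frac12\sum_k\pi_k\operatorname{tr}\big[(\Sigma_k^{-1}\dot S_k)^2\big],
$$

so $\|\dot\pi\|^2\le\mathcal I_c(v)\lesssim\|v\|^2$.

Take $K\ge2$ linearly independent spikes. Then $\mathcal Z_2=\{0\}$, while $\mathcal Z_1$ contains every $v$ with $\dot x_k=-\dot\pi_kx_k/(2\pi_k)$ and $\dot\tau=0$. The bounds (12) below give $\gamma\asymp\sigma^{-8}$ for the algorithm of [1]. For the zero-mean GMM, the same argument with (9) gives $\gamma\asymp\sigma^{-12}$.

## V. Conclusion

We found the exact low-SNR exponents for the spikes, directions and noise variance of a generic SMM, in every dimension $d\ge2$ and for any number of spikes. For linearly independent spikes, and for sufficiently many generic spikes, the advantage over the GMM observed in [1] is a power of the noise level. We did not track how the constants depend on $d$, $K$ and the separation of the spikes. It would also be useful to find $m_{\rm G}$ exactly for $K>d$, and to know whether a fast algorithm can reach the limits in (6).

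## Appendix A. Proof of Lemma II.1

Let $p$ be the density of $y$, let $\varphi$ be that of $\mathcal N(0,\sigma^2I)$, and measure a form by the Frobenius norm of its symmetric tensor. We have

$$
\mathbb E\exp\big(t^{\mathrm T}y/\sigma-\|t\|^2/2\big)=\sum_{j\ge0}\frac{\mu_j(t)}{j!\,2^j\sigma^{2j}} .
$$

The left side generates the Hermite coefficients of $p/\varphi$. Hence, for unit vectors $t$,

$$
\mathbb E\,\mathrm{He}_{2j}(t^{\mathrm T}y/\sigma)=(2j-1)!!\,\sigma^{-2j}\mu_j(t). \tag{10}
$$

For two mixtures with bounded $S_k$ and for large $\sigma$, Parseval's identity gives

$$
\int\frac{(p-p')^2}{\varphi}=\sum_{j\ge1}\binom{2j}{j}\frac{\|\mu_j-\mu_j'\|^2}{4^j\sigma^{4j}} . \tag{11}
$$

The same identity holds with the derivatives $\dot p$ and $D_jv$ in place of the differences.

At the true parameter $S_k\succeq0$, so $p\ge\varphi/2$ for large $\sigma$. Also $\|D_jv\|\le C^j\|v\|$ for a constant $C$. These facts bound $\mathcal I(v)=\int\dot p^2/p$ from above. For a lower bound, differentiate (10) and apply Cauchy–Schwarz, noting that $\mathbb E\,\mathrm{He}_{2j}(t^{\mathrm T}y/\sigma)^2$ stays bounded. For each fixed $m$ we obtain

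$$
\mathcal I(v)\lesssim\sigma^{-4m}\|v\|^2\ \text{ on }\mathcal Z_{m-1},\qquad 
\mathcal I(v)\gtrsim\sigma^{-4m}\sum_{j\le m}\|D_jv\|^2\ \text{ for all }v. \tag{12}
$$

In particular, $\mathcal I$ is invertible. For scalar $g$, we have $N\operatorname{CRB}(g)=\sup_v(Dg\,v)^2/\mathcal I(v)$. Since $Dg$ vanishes on $\mathcal Z_m$, it satisfies $(Dg\,v)^2\lesssim\sum_{j\le m}\|D_jv\|^2$, which gives the upper bound. A fixed $v\in\mathcal Z_{m-1}$ with $Dg\,v\ne0$ gives the lower bound. For vector-valued $g$, sum over the coordinates. The argument allows arbitrary symmetric $\dot S_k$. ∎

## Appendix B. Proof of the interpolation theorem

Generic ranks agree over $\mathbb R$ and $\mathbb C$, and we work over $\mathbb C$. We use two elementary facts. The dimension of the solution space of a linear system can only increase under specialization of its coefficients. Also, vanishing at $a$ generic points reduces a fixed space $U$ of polynomials to dimension $(\dim U-a)_+$.

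Let $\bar w_m(a)$ be the dimension of the space of forms in $H_m$ that are singular at $a$ generic points. For $m\ge2$, the Alexander–Hirschowitz theorem [7], [8] states that $\bar w_m(a)=(h_m-da)_+$. The only exceptions are $m=2$ and $(d,a)=(3,5),(4,9),(5,14)$, where $\bar w_2(a)=1$.

### A. Dimension counts and two reductions

**Lemma B.1.** *If $d\le d_m$, then $h_m\le dh_{m-1}$, with equality at $d=d_m$. If $d>d_m$, then $h_m>dn_{m-1}$.*

*Proof.* The first assertion follows from

$$
r_m:=\frac{h_m}{h_{m-1}}=\frac{(d+2m-1)(d+2m-2)}{2m(2m-1)}=d+\frac{(d-1)(d-d_m)}{2m(2m-1)}. \tag{13}
$$

Let $d>d_m$. The case $m=1$ is $h_1>d$. For $m\ge2$, (13) gives $h_m-dh_{m-1}\ge\frac{m-1}{m}h_{m-1}$, and we must show that this exceeds $dn_{m-2}$. For $m=2$ it does, as $d\ge7$. For $m\ge3$, we have $d-d_{m-1}\ge8m-9>4(2m-3)$ and $d\ge m+2$. Using (13) again, and induction in the last step,

$$
h_{m-1}>\Big(d+\frac{2(d-1)}{m-1}\Big)h_{m-2}\ge\frac{m}{m-1}(d+1)h_{m-2}>\frac{m}{m-1}\,dn_{m-2}.\qquad∎
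$$

We also note from (13) that $r_m\ge\frac25r_{m-1}$ for $m\ge3$.

**Lemma B.2.** *For $m\ge2$ and $a,c\ge0$,*

$$
w_m(a+c)\le\bar w_m(a)+\big(w_{m-1}(c)-a\big)_+ . \tag{14}
$$

*Proof.* Let $X$ consist of $c$ generic points. Choose a basis of $W_m(X)$ whose leading forms are linearly independent. Replacing each basis element $f$ by $\epsilon^{\deg f}f(x/\epsilon)$ gives a basis of $W_m(\epsilon X)$. As $\epsilon\to0$, this space tends to the span of the leading forms. The limit lies in $U\oplus H_m$, where $U\subseteq V_{m-1}$ has dimension $w_{m-1}(c)$.

It therefore suffices to bound the dimension of the space of $f=u+f_m\in U\oplus H_m$ that are singular at $a$ further generic points. The operator $R=2m-x^{\mathrm T}\nabla$ kills $H_m$ and is invertible on $V_{m-1}$. The polynomial $Ru=Rf$ vanishes at the $a$ points, so $u$ lies in a space of dimension $(\dim U-a)_+$. The solutions with $u=0$ have dimension $\bar w_m(a)$. ∎

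For the second reduction, identify $f\in V_m$ with $F(x,z)=\sum_jz^{m-j}f_j(x)$. By Euler's identity, $f$ is singular at $x$ exactly when $\nabla F(x,1)=0$. The condition $\nabla F(x,z)=0$ is unchanged by the scalings $(x,z)\mapsto(\lambda x,\lambda^2z)$. Thus $w_m(K)$ is also the minimal, and generic, dimension obtained by imposing $\nabla F=0$ at $K$ points of $\mathbb C^{d+1}$. For a quadratic form $Q$, the *shear* $(x,z)\mapsto(x,z-Q(x))$ preserves $V_m$, and hence preserves these dimensions.

The next proof adapts the differential Horace method of [7], [8].

**Lemma B.3.** *Let $m\ge3$, let $h_m=da+b$ with $0\le b<d$, and let $c\ge0$. Then*

$$
w_m(a+b+c)\le\max\{w_{m-1}(b+c)+b-a,\ w_{m-2}(c)\}. \tag{15}
$$

*Proof.* Take $a$ points $(\xi_i,0)$, $b$ points $(\eta_i,\epsilon^2)$ and $c$ points $(x_i,1)$, with generic $\xi_i,\eta_i,x_i$. Write $F=\epsilon^3g(x)+zG(x,z)$, where $g\in H_m$ and $G\in V_{m-1}$. At $(\eta_i,\epsilon^2)$, the condition $\nabla F=0$ implies

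$$
\epsilon^{-2}\nabla_xF=\nabla_xG+\epsilon\nabla g=0,\qquad \epsilon^{-3}(F-z\partial_zF)=g-\epsilon\,\partial_zG=0 .
$$

Keep these equations and the conditions at the other points, after dividing $\nabla_xF(\xi_i,0)$ by $\epsilon^3$. At $\epsilon=0$ the system splits into

$$
\nabla g(\xi_i)=0,\quad g(\eta_i)=0,
$$

and

$$
G(\xi_i,0)=0,\quad\nabla_xG(\eta_i,0)=0,\quad\nabla G(x_i,1)=0 .
$$

The first part forces $g=0$, since $\bar w_m(a)=b$.

Let $U$ be the space of $G$ satisfying the conditions at the $\eta_i$ and $x_i$. A shear moves any $b<d$ generic points into the hyperplane $z=0$. Adding the $b$ equations $\partial_zG(\eta_i,0)=0$ therefore leaves a space of dimension $w_{m-1}(b+c)$. So $\dim U\le w_{m-1}(b+c)+b$.

The conditions at the generic points $\xi_i$ reduce $U$ to dimension $\max\{\dim U-a,\dim U_0\}$, where $U_0$ consists of the members of $U$ divisible by $z$. Division by $z$ identifies $U_0$ with $W_{m-2}(x_1,\dots,x_c)$. ∎

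### B. Proof of Theorem II.2

Counting conditions on $V_m$ and on $H_m$ shows that $w_m(K)$ is at least the right side of (5). For upper bounds, we begin with the case $c=0$ of (14):

$$
w_m(K)\le\bar w_m(K)+(n_{m-1}-K)_+ . \tag{16}
$$

If $d>d_m$, this equals the right side of (5), by Lemma B.1.

Next let $m=2$ and $d=2,3,4,5,6$. The bound (16) equals $n_2-(d+1)K$ for $K\le2,4,8,13,21$, respectively, and is zero for $K\ge n_1$. The remaining pairs are the seven exceptions. In them, (16) gives $1$ when $K=n_1-1$ and $3$ when $K=n_1-2$. These bounds are attained. Indeed, $n_1-K$ independent elements of $V_1$ vanish at the points, and we can take $g_1^2$, or $g_1^2,g_1g_2,g_2^2$.

We treat $m\ge3$ and $d\le d_m$ by induction on $m$. Adding a point lowers $w_m$ by an amount between $0$ and $d+1$. It is therefore enough to take $K$ equal to $n_m/(d+1)$ rounded down or up, and to prove

$$
w_m(K)\le\delta_+,\qquad\text{where }\delta=n_m-(d+1)K,\quad|\delta|\le d .
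$$

Write $h_m=da+b$ with $0\le b<d$, and put $s=K-a$, $c=s-b$ and $\Delta=h_{m-1}-h_m/d$. Then $s\ge0$, because $(d+1)a\le h_m+h_{m-1}\le n_m$. Moreover,

$$
(d+1)s=n_{m-1}-(a-b)-\delta,\qquad (d+1)c=n_{m-2}+\Delta-\Big(d-\frac1d\Big)b-\delta . \tag{17}
$$

*Step 1: $w_{m-1}(s)\le a-b+\delta_+$.* We have $a-b>h_m/d-d\ge0$, since $h_m\ge h_2\ge d^2$. From $r_m\ge\frac25r_{m-1}$ we get

$$
h_m/d+dh_{m-2}\ge2\sqrt{h_mh_{m-2}}\ge h_{m-1}.
$$

Hence (17) gives $(d+1)s\le n_{m-2}+dh_{m-2}+2d\le(d+1)n_{m-2}+d$, so $s\le n_{m-2}$. By induction, $w_{m-1}(s)=(a-b+\delta)_+$ outside the exceptions. An exception requires $m=3$ and $d=2,3,4,5$. There $a-b=2,8,21,42$, which exceeds the exceptional dimension. This proves the claim.

If $b=0$, then (14), applied to $a$ and $s$, now gives $w_m(K)\le\delta_+$. This covers $d=d_m$. From here on let $b>0$, so that $d<d_m$. By Step 1 and (15), it remains to show that $c\ge0$ and $w_{m-2}(c)\le\delta_+$. We will use the following consequence of (17):

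$$
(d+1)c>n_{m-2}+\Delta-d^2 . \tag{18}
$$

*Step 2: $m=3$.* Here $d\le19$ and $\Delta=(d^2-1)(d+2)(d+3)(20-d)/720$. Recall that $w_1(c)=0$ for $c\ge d$, and $w_1(d-1)=1$.

- For $7\le d\le17$, we have $(d+2)(d+3)(20-d)\ge1080$. Then (18) gives $(d+1)c>d^2$, so $c\ge d$.
- For $d=4,5,6,19$, we have $b=0$.
- For $d=18$, we have $n_3=107104$, $a=5608$ and $b=3$, so $c\ge26$.
- For $d=2$, either $(c,\delta)=(1,1)$ or $c=2$. For $d=3$, either $(c,\delta)=(2,2)$ or $c=3$.

The required inequality holds in each case with $b>0$.

*Step 3: $m\ge4$.* As $(d-1)(d_m-d)\ge d_m-2$, (13) gives

$$
\Delta\ge\frac{2m-3}{2m-1}\cdot\frac{h_{m-1}}{d}\ge\frac{5h_{m-1}}{7d}\ge\frac{5h_3}{7d}.
$$

We have $\frac57h_3\ge(d-1)^2(d+1)$. For $d=2,3,4$, this reads $5\ge3$, $20\ge16$ and $60\ge45$. For $d\ge5$, it holds because $h_3/d^3$ is increasing in $d$ and exceeds $7/5$. Thus $\Delta\ge(d-1/d)b$, and (17) yields $n_{m-2}-(d+1)c\le\delta$. In particular, $c>0$.

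If $d\le d_{m-2}$, the last term of (5) can be dropped in degree $m-2$. If $d>d_{m-2}$, then $d\ge7$ and $r_{m-1}\ge\frac25r_{m-2}>\frac{14}{5}$. Consequently,

$$
\Delta-\frac{h_{m-2}}{d}\ge\frac{5h_{m-1}}{14d}\ge\frac{d^2}{2}.
$$

Since $n_{m-3}\ge n_1>d^2/2$, (18) gives $(d+1)c>(1+1/d)h_{m-2}$. So that last term, $h_{m-2}-dc$, is negative.

By induction, $w_{m-2}(c)\le\delta_+$ outside the exceptions, which require $m=4$ and $d\le5$. For $d=3,5$ we then have $b=0$. For $d=4$ we have $c=17$, which is not exceptional. For $d=2$, either $c=4$, which is not exceptional, or $(c,\delta)=(3,1)$, and $w_2(3)=1$. ∎

## Appendix C. Separating the noise from the spikes

We continue over $\mathbb C$. The first lemma is a classical infinitesimal argument; compare [16].

**Lemma C.1.** *Let $U$ be a finite-dimensional space of polynomials, and let $U_x$ be the subspace of those singular at $x$. If $U_x\ne0$ for generic $x$, then for generic $x$ some member of $U_x$ has nonzero Hessian at $x$.*

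*Proof.* The $U_x$ form a vector bundle over a dense open set. Suppose all the Hessians vanish, and let $x\mapsto f_x$ be a local section. Differentiating $f_x(x)=0$ and $(\nabla f_x)(x)=0$ shows that the derivatives of the section also lie in $U_x$. So $U_x$ is locally constant, and a nonzero polynomial vanishes on an open set, which is impossible. ∎

**Lemma C.2.** *Let $(\pi,X)$ be generic and $W=W_m(X)$.*

1. *If $\dim W\ge1$, then $\operatorname{tr}B$ does not vanish on $W$.*
2. *If $\dim W\ge4$ and $K\ge d$, then the linear map $f\mapsto B(f)$ has rank at least two on $W$.*

*Proof.* On $W$, define the linear maps $B_k(f)=\mathcal Bf(x_k)$ and $E_k(f)=\nabla^2f(x_k)$. If $Q$ is a quadratic form with $Q(x_k)=1$, let $E_k^Q(f)$ be the restriction of the quadratic form $E_k(f)$ to the hyperplane $\nabla Q(x_k)^\perp$. For $k=1,2$, every hyperplane not containing $x_k$ arises in this way, even under the joint constraint $Q(x_1)=Q(x_2)=1$. We claim that

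$$
\operatorname{rank}E_1^Q\le\operatorname{rank}B_1,\qquad \operatorname{rank}(E_1^Q,E_2^Q)\le\operatorname{rank}(B_1,B_2). \tag{19}
$$

To see this, extend $\mathcal B$ to the coordinates of Appendix B by

$$
\mathcal BF(x,z)=\sum_{j\ge1}\frac{z^{m-j}\nabla^2f_j(x)}{2j-1}.
$$

Consider the open set of configurations in $(\mathbb C^{d+1})^K$ where $W$ has minimal dimension. The ranks of $B_1$ and $(B_1,B_2)$ are invariant under scaling the points, and are largest at generic configurations. The shear by $Q$ preserves this open set and sends $(x_k,1)$ to $(x_k,0)$. It replaces $F$ by $F(x,z+Q(x))$. At the new point, $(2m-1)B_k$ is the Hessian of $F(x,Q(x))$ at $x_k$. Since $\nabla F(x_k,1)=0$, its restriction to $\nabla Q(x_k)^\perp$ is $E_k^Q(f)$. This proves (19).

1) Lemma C.1, applied to $U=W_m(x_2,\dots,x_K)$, gives $E_1\ne0$. Hence $E_1^Q\ne0$ for some $Q$, so $B_1\ne0$, and $B\ne0$ for generic $\pi$. Choose $f\in W$ and an invertible $A$ with $\operatorname{tr}(A^{\mathrm T}B(f)A)\ne0$. By (3), the assertion holds at $(\pi,A^{-1}X)$, where $W$ still has minimal dimension. It therefore holds generically.

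2) Suppose the generic rank is at most one. Then every linear combination of the nonzero maps $B_k$ has rank at most one. Any two of them thus have the same image or the same kernel. If $B_1$ and $B_2$ generically have the same image, then by symmetry all the $B_k$ do. By (3), a matrix spanning that image annihilates every $x_k$, which is impossible for $K\ge d$. So $(B_1,B_2)$ has rank one.

For generic $Q$ with $Q(x_1)=Q(x_2)=1$, both $E_1^Q$ and $E_2^Q$ are nonzero, and by (19) they have the same kernel. Intersecting over these $Q$ gives $\ker E_1=\ker E_2$.

This kernel is nonzero. For $d=2$, we have $\operatorname{rank}E_1\le3<\dim W$. For $d\ge3$, any two forms in the image of $E_1$ are proportional on each hyperplane not containing $x_1$. Two generic vectors lie in such a hyperplane, so the forms are proportional and $\operatorname{rank}E_1=1$.

Now apply Lemma C.1 at $x_2$ to $U=\{f\in W_m(x_1,x_3,\dots,x_K):\nabla^2f(x_1)=0\}$. It produces an element of $\ker E_1$ outside $\ker E_2$, a contradiction. ∎

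## Appendix D. Proof of the finite-sample bounds

Let $\mu(\pi,X)=(\mu_0,\dots,\mu_m)$ denote (2) at $\tau=0$. Adding a symmetric matrix $\Gamma$ to every $S_k$ acts on such tuples by the invertible linear map

$$
(T_\Gamma\mu)_j=\sum_{i\le j}\binom ji(t^{\mathrm T}\Gamma t)^{j-i}\mu_i,\qquad T_\Gamma T_{\Gamma'}=T_{\Gamma+\Gamma'}.
$$

**Lemma D.1.** *Let $K<K_m^{\rm sig}$ and let $(\pi,X)$ be generic. Suppose $T_{\tau I}\mu(\pi',X')=\mu(\pi,X)$, where $X'$ consists of $K$ real vectors and $\pi'$ is a probability vector. Then $\tau=0$, and $(\pi',X')$ equals $(\pi,X)$ up to relabeling and signs.*

*Proof.* We first show that $\tau=0$. If $K<d$, this follows by comparing the smallest eigenvalues of the two quadratic terms.

Let $K\ge d$. Let $Y$ be the complex Zariski closure of the image of $\mu$, and put $\Phi_\nu=\{\Gamma:T_\Gamma\nu\in Y\}$ for $\nu\in Y$. At a generic $\nu=\mu(\pi,X)$, the tangent space of $Y$ is annihilated by $W_m(X)$. The derivative of $T_\Gamma\nu$ at $0$ in the direction $\dot\Gamma$ pairs with $f$ to give $\frac12\operatorname{tr}(\dot\Gamma B(f))$. Since $w_m(K)\ge d+2\ge4$, Lemma C.2 applies. Hence, for $\nu$ in a dense open set $Y^\circ$, the local dimension of $\Phi_\nu$ at $0$ is at most $h_1-2$.

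Consider pairs $(\nu,\Gamma)$ with $\nu\in Y^\circ$ and $\Gamma\in\Phi_\nu$. Put $\nu'=T_\Gamma\nu$, so that $\Phi_{\nu'}=\Phi_\nu-\Gamma$.

- If $\nu'\in Y^\circ$, the local dimension of $\Phi_\nu$ at $\Gamma$ is at most $h_1-2$.
- Otherwise $\nu'$ lies in a set of dimension at most $\dim Y-1$, and $-\Gamma$ lies in the proper closed set $\Phi_{\nu'}$, of dimension at most $h_1-1$.

The pairs therefore form a set of dimension at most $\dim Y+h_1-2$. Those with $\Gamma\ne0$ cannot dominate $Y\times\mathbb P^{h_1-1}$. So there is an invertible $\Gamma$ such that, for generic $\nu$, no nonzero multiple of $\Gamma$ lies in $\Phi_\nu$. Write $\Gamma=AA^{\mathrm T}$. Since $Y$ is invariant under linear changes of $t$, the same statement holds for $I$. Thus $\tau=0$.

For uniqueness we use a theorem of Massarenti and Mella [17, Theorem 1.5]. Let $\mathcal X\subset\mathbb P^r$ be irreducible and nondegenerate of dimension $d$, with nondegenerate Gauss map. Suppose that $(K+1)(d+1)\le r+1$ and that $\mathcal X$ is not $(K+1)$-defective. Then a general point of its $K$-th secant variety lies on exactly one $(K-1)$-plane spanned by $K$ points of $\mathcal X$.

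Take for $\mathcal X\subset\mathbb P^{n_m-1}$ the closure of the points $\chi(x)=[((x^{\mathrm T}t)^{2j})_{j\le m}]$. Since $K+1\le K_m^{\rm sig}$, the tangent spaces at $K+1$ generic points are independent. This gives the inequality and, by Terracini's lemma, nondefectivity. If $x'\ne\pm x$, choose $g\in V_1$ with $g(x)=0\ne g(x')$. Then $g^2$ defines a hyperplane that contains the tangent space at $\chi(x)$ but not $\chi(x')$. So the Gauss map is generically injective, and the theorem applies.

A general point of the secant variety is not spanned by fewer than $K$ points. By the trisecant lemma [16], the span of $K\le r-d$ general points of $\mathcal X$ contains no further point of $\mathcal X$. The points $\chi(x_k)$, and hence the weights, are therefore unique. ∎

*Proof of Theorem II.4.* For the upper bounds, let $K\le K_m^{\rm sig}$. Define the centering map $\mathcal C(\nu)=T_{-\kappa I}\nu$, where $\kappa=\operatorname{tr}(\nu_1)/d$. It is polynomial and, on tuples with $\nu_0=1$, invariant under every $T_{\tau I}$. Put $\Psi=\mathcal C\circ\mu$ and

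$$
\hat M_j(t)=\frac{1}{N(2j-1)!!}\sum_{i=1}^N(t^{\mathrm T}y_i)^{2j}.
$$

Our estimator minimizes $\|\Psi(\pi',X')-\mathcal C(\hat M)\|$ over a compact set $\Theta$. If $K<K_m^{\rm sig}$, take all probability vectors and all spikes within the given bound. Otherwise take a small closed ball around $(\pi,X)$.

The differential of $\Psi$ at $(\pi,X)$ is injective, because a vector in its kernel, extended by $\dot\tau=-\dot\kappa$, lies in $\mathcal Z_m=\{0\}$. So $\Psi$ is bi-Lipschitz near $(\pi,X)$. For the first choice of $\Theta$, Lemma D.1 and compactness keep $\Psi$ away from $\Psi(\pi,X)$ outside neighborhoods of the equivalent parameters. For both choices,

$$
\operatorname{dist}(\theta',\theta)\lesssim\|\Psi(\theta')-\Psi(\theta)\|
$$

uniformly over $\theta'\in\Theta$ and $\theta$ near $(\pi,X)$.

Let the data have parameter $\theta$ and noise variance $\varsigma^2=\sigma^2+\tau$. For unit $t$,

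$$
(T_{-\varsigma^2I}\hat M)_j(t)=\frac{\varsigma^{2j}}{N(2j-1)!!}\sum_{i=1}^N\mathrm{He}_{2j}(t^{\mathrm T}y_i/\varsigma).
$$

By (10), the error $e=T_{-\varsigma^2I}\hat M-\mu(\theta)$ has mean zero, and $\mathbb E\|e\|^2\lesssim\sigma^{4m}/N$. Now $\mathcal C(\hat M)=\mathcal C(\mu(\theta)+e)$, the map $\mathcal C$ is locally Lipschitz, and $\Theta$ is bounded. The estimator is therefore within distance $O(\min\{1,\|e\|\})$ of $\theta$. This proves both upper bounds.

For the lower bound, let $m=m_{\rm sig}$. The rank of the map $(\pi,X,\tau)\mapsto(\mu_1,\dots,\mu_{m-1})$ does not depend on $\tau$, and is locally constant at generic $(\pi,X)$. Its fiber is thus a manifold with tangent space $\mathcal Z_{m-1}$. By Section II, this fiber contains a smooth curve $\theta_s$, independent of $\sigma$, that starts at $(\pi,X,0)$ with $\dot X\ne0$. Along it, $\|\mu_j(\theta_s)-\mu_j(\theta_0)\|\le C^j|s|$. Equation (11) and $p_0\ge\varphi/2$ give

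$$
\chi^2(p_s\,\|\,p_0)\lesssim s^2\sigma^{-4m}.
$$

Take $s$ to be a small constant times $\min\{1,\sigma^{2m}/\sqrt N\}$. The two laws of the sample then have total variation distance at most $1/2$, while the parameters are at distance of order $s$. Le Cam's two-point inequality completes the proof. ∎

Finally, global recovery can fail when $K=K_m^{\rm sig}$. Let $m=2$, $d\ge7$ and $K=h_1+1$. With $\rho_k=\sqrt{\pi_k}$ and $\zeta_k=\pi_k^{1/4}x_k$,

$$
\|\rho\|=1,\qquad\mu_1=\sum_k\rho_k(\zeta_k^{\mathrm T}t)^2,\qquad\mu_2=\sum_k(\zeta_k^{\mathrm T}t)^4 .
$$

There is a relation $\sum_kc_k\zeta_k\zeta_k^{\mathrm T}=0$, and $c$ has entries of both signs. Reflecting $\rho$ in $c^\perp$ preserves all three expressions, and preserves positivity near positive points of $c^\perp$. On an open set of parameters, two different mixtures thus share their moments up to order four. By (11), they cannot be distinguished when $N\ll\sigma^{12}$.

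## Appendix E. Proof of the GMM bound

If $D_jv=0$ for all $j$, then $\sum_k(\dot\pi_k+s\pi_k\dot q_k(t))e^{s\ell_k(t)^2}=0$ for all $s$. For generic $t$ the exponents are distinct, so $v=0$. Hence there is a least $m_{\rm G}$ such that $\mathcal Z^{\rm G}_{m_{\rm G}}=\{0\}$ generically.

The vector (9) shows that $m_{\rm G}\ge3$. SMM perturbations embed injectively into GMM perturbations, so $m_{\rm G}\ge m_{\rm sig}$. The GMM has $Kn_1-1$ parameters, so $n_{m_{\rm G}}\ge Kn_1$.

By Lemma II.1, it remains to find, generically, a vector in $\mathcal Z^{\rm G}_{m_{\rm G}-1}$ for which (8) gives $\dot X\ne0$. Suppose there is none. Then every vector in this kernel satisfies $\dot S_kx_k\in\mathbb Rx_k$. The substitution $x_k\mapsto Ax_k$, $\dot S_k\mapsto A\dot S_kA^{\mathrm T}$ maps kernels to kernels. So $\dot S_kA^{\mathrm T}Ax_k\in\mathbb Rx_k$ for generic $A$, and consequently $\dot S_k=c_kx_kx_k^{\mathrm T}$. Now (8) gives $\dot x_k=c_kx_k/2$, so all $\dot S_k$ vanish.

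A nonzero kernel vector thus has $\dot\pi\ne0$ and $\sum_k\dot\pi_k\ell_k^{2j}=0$ for $j<m_{\rm G}$. But then the perturbation that fixes the weights and has $\dot S_k=(\dot\pi_k/\pi_k)x_kx_k^{\mathrm T}$ is also in the kernel, a contradiction.

For fixed $d$, we have $n_m\sim\beta m^d$ with $\beta>0$. As $K\to\infty$, (6) gives $m_{\rm sig}\sim((d+1)K/\beta)^{1/d}$, whereas $m_{\rm G}\ge(1-o(1))(n_1K/\beta)^{1/d}$. Since $n_1>d+1$, the difference tends to infinity. ∎
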